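# Quantics Tensor Chain Approximation of Analytic Function Related N-d Tensors in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be holomorphic and bounded in a fixed neighbourhood of $[0,1]$, and sample $f((x_1+\dots+x_d)/d)$ on a uniform grid of $N^d$ points in the unit cube. Khoromskij's quantics theorem approximates this tensor to max-norm accuracy $\varepsilon$ with rank $O(\ell)$ and $O(d\,\ell\log N)$ parameters, where $\ell=\log_2\varepsilon^{-1}$. We prove that, for fixed $d$, the periodic tensor chain format lowers the exponents in these bounds. With the digits ordered by levels, rank $O(\ell^{\gamma})$ suffices uniformly in $N$, where $\gamma=(5+\sqrt5)/10<0.724$. For $\log N=O(\ell)$, a second chain in this order has $O(\ell^{15/8})$ entries, zeros included. With the digits ordered by variables, rank $O(\ell^{5/6})$ suffices. On sufficiently fine grids, we show that neither canonical tensors nor tensor trains attain these bounds in the worst case. For radial functions on such grids, with fixed $d\ge4$ and digits ordered by variables, we find the exact worst-case order of the rank: $\ell^{3/2}/\log\ell$ for chains, against $\ell^2/\log\ell$ for trains.

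*AMS Subject Classification:* 15A69, 41A25, 41A63, 65D15

*Key words:* quantics folding, tensor chain, tensor ring, tensor train, function related tensors, degeneration, rank bounds.

## 1 Introduction

### 1.1 Development of quantics rank bounds

The quantics method regards an array of size $N^d$, $N=q^L$, as a tensor indexed by the $D=dL$ digits of the grid indices. Khoromskij [9] proved that a sampled exponential then has rank one. His main approximation result, [9, Lemma 2.12], starts from an approximation of $f$ by $M$ exponentials. It concludes that the samples of $f(x_1+\dots+x_d)$ are approximated with canonical rank $M$, hence with $O(dM\log N)$ parameters.

Put $\ell=\log_2\varepsilon^{-1}$. For analytic $f$ one may take $M=O(\ell)$. In the usual regime $\log N\asymp\ell$ the cost is then $O(d\ell^2)$, which is regarded in [9] as nearly optimal.

The subsequent theory has concentrated on the quantics tensor train (QTT) format. Polynomials were treated by Grasedyck [7] and Oseledets [12]. Ali and Nouy [1] obtained the error $\exp(-cn^{1/3})$ with $n$ parameters for univariate analytic functions. Lindsey [11, Proposition 5] bounded the $\varepsilon$-rank of the unfolding at level $k$ by $O(1+\ell/k)$, for $d=1$ and $q=2$. Together with the trivial bound $2^k$, this gives unfolding ranks $O(\ell/\log\ell)$, whose squares add up to $O(\ell^2/\log\ell+L)$. The gain over [9] is a factor $\log\ell$, and we shall see that trains cannot gain more, either in rank or in the total size of the cores.

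For radial functions on uniform grids, part (C) of [9, Lemma 2.12] relies on a conjectured rank bound for Gaussians. Dolgov, Khoromskij and Oseledets [6] later proved a bound of order $\ell$ for a Gaussian. A sum of $O(\ell)$ Gaussians thus has approximate QTT rank $O(\ell^2)$.

The paper [9] also defines the periodic *tensor chain* (TC) format, now often called a tensor ring, and its quantics version QTC. Its approximation bounds make no use of the periodicity. We show that periodicity changes their exponents.

### 1.2 Why closing the chain may lower the rank

Splitting a closed chain into two arcs cuts two bonds. A chain of rank $r$ may therefore have unfoldings of rank $r^2$. The following special case of Corollary 2.2 shows that this capacity can be used.

**Proposition 1.1** *A sum of $m^2$ rank-one tensors of order $D$ is a limit of tensor chains of rank at most $Dm$.*

One labels the terms by pairs $(b,u)$ and lets the bond indices run through the arithmetic progression $b,b+u,b+2u,\dots$. Powers of a small parameter suppress all other sequences of indices.

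This mechanism is known. It goes back to Strassen's degeneration of matrix multiplication [13]. Vrana and Christandl [15] extended it to hypergraphs, including cycles, and Christandl, Lucia, Vrana and Werner [3] applied it to tensor network states. Chang, Gesmundo and Zuiddam [2] give bounds with explicit dependence on the length of the cycle. These are the closest predecessors of our construction.

### 1.3 Toward smaller exponents

Proposition 1.1 does not help in our regime, since $D$ is comparable to the number $M$ of exponentials. Even the better bound $O(\sqrt{MD})$ of Remark 2.3 gives nothing. We therefore replace the exponential sum by a longer sum in which most digits depend on only a small part of the summation index.

After a Taylor expansion, the task is to recover $\sum j_\kappa$ from nonnegative integers satisfying $\sum\kappa j_\kappa=O(d\ell)$. We recover it from one residue involving all $j_\kappa$ and a hierarchy of rounded sums involving fewer and fewer of them. We then use a piecewise linear version of the degeneration, in which the costs of the residue and of the hierarchy are *added* rather than multiplied. Optimising the hierarchy gives the exponent $\gamma=(5+\sqrt5)/10$.

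### 1.4 Summary of the results

Let $\mathbf F$ and $\mathbf G$ be the quantics tensors of $f(\frac1d\sum x_\nu)$ and $f(\frac1d\sum x_\nu^2)$ on the uniform grid. The table gives worst-case bounds over functions $f$ that are holomorphic and bounded by one in a fixed bounded neighbourhood of $[0,1]$. Here $d$ and $q$ are fixed, $\varepsilon\to0$, and $L\ge6\log_2\ell$. The full size counts all entries of all cores or factors.

| | canonical | QTT | QTC |
|---|---|---|---|
| rank of $\mathbf F$, digits by levels | $\Theta(\ell)$ | $\ge c\,\ell/\log\ell$ | $O(\ell^{\gamma})$ |
| full size of $\mathbf F$, digits by levels, $L\asymp\ell$ | $\Theta(\ell^2)$ | $\ge c\,\ell^2/\log\ell$ | $O(\ell^{15/8})$ |
| rank of $\mathbf F$, digits by variables | $\Theta(\ell)$ | $\ge c\,\ell/\log\ell$ | $O(\ell^{5/6})$ |
| rank of $\mathbf G$, digits by variables, $d\ge4$ | – | $\Theta(\ell^2/\log\ell)$ | $\Theta(\ell^{3/2}/\log\ell)$ |

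For $d=1$ the two orders of the digits coincide. The QTC exponents for $\mathbf F$ are not claimed to be optimal.

Section 2 contains the constructions, with explicit dependence on $d$. The main result is Theorem 2.7, and radial functions are treated in Theorem 2.8. Section 3 proves the lower bounds.

## 2 Approximation in the quantics tensor chain format

### 2.1 Formats and function related tensors

Let $q\ge2$, $N=q^L$ and $D=dL$. The grid points have coordinates

$$x_\nu=\sum_{k=1}^L i_{\nu,k}\,q^{-k},\qquad i_{\nu,k}\in\{0,\dots,q-1\},\quad \nu=1,\dots,d.$$

We call $k$ the *level* of the digit $i_{\nu,k}$. The digits are listed as $\mathbf i=(i_1,\dots,i_D)$ in one of two orders:

- *by levels:* $i_{1,1},\dots,i_{d,1},i_{1,2},\dots,i_{d,L}$ (cf. [8]);
- *by variables:* $i_{1,1},\dots,i_{1,L},i_{2,1},\dots,i_{d,L}$, which is the order of [9] up to reversal and relabelling.

We write $k(\kappa)$ for the level of the digit in position $\kappa$.

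Fix a bounded open set $\Omega\subset\mathbb C$ containing $[0,1]$. Let $\mathcal A(\Omega)$ consist of the holomorphic functions on $\Omega$ with $|f|\le1$. For $f\in\mathcal A(\Omega)$ define

$$\mathbf F(\mathbf i)=f\Big(\frac{x_1+\dots+x_d}{d}\Big),\qquad \mathbf G(\mathbf i)=f\Big(\frac{x_1^2+\dots+x_d^2}{d}\Big).$$

Throughout, $0<\varepsilon\le1/16$ and $\ell=\log_2\varepsilon^{-1}$. An *$\varepsilon$-approximation* has error at most $\varepsilon$ in every entry. In this section, constants $C$ depend only on $\Omega$ and $q$.

A *chain* is a representation

$$\mathbf T(\mathbf i)=\operatorname{tr}\big(U_1(i_1)\cdots U_D(i_D)\big),\qquad U_\kappa(i)\in\mathbb C^{r_{\kappa-1}\times r_\kappa},\quad r_0=r_D .$$

Its *rank* is $\max r_\kappa$, and its *full size* is $q\sum_{\kappa=1}^D r_{\kappa-1}r_\kappa\le q\sum_{\kappa=1}^D r_\kappa^2$. A *train* is a chain with $r_0=1$. We use three elementary properties.

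**(P1)** The unfolding that separates the positions $\kappa+1,\dots,\kappa'$ from the others has rank at most $r_\kappa r_{\kappa'}$.

**(P2)** An approximation with $L'>L$ levels yields one with $L$ levels. Set the extra digits to zero and absorb the resulting constant matrices into their left neighbours. The remaining bonds keep their dimensions.

**(P3)** The real part of a chain is a real chain with doubled bond dimensions. Replace each complex entry by its real $2\times2$ matrix and divide one core by $2$. Hence, for $f$ real on $[0,1]$, all upper bounds below also hold with real cores.

### 2.2 Sums of trains as limits of chains

Let $m,A,g_1,\dots,g_D$ be positive integers and let $\tau_1,\dots,\tau_D\ge0$, with $g_1=1$ and $\tau_1>0$. For integers $0\le b<m$ and $0\le u<A$, put

$$\pi_\kappa(u)=\lfloor u/g_\kappa\rfloor,\qquad y_\kappa(b,u)=b+\sum_{\mu>\kappa}\tau_\mu\pi_\mu(u).\tag{2.1}$$

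For $0\le\kappa\le D$, let $Y_\kappa$ be the set of values of $y_\kappa$. For $1\le\kappa\le D$, let $E_\kappa$ be the set of values of the pair $(y_{\kappa-1},y_\kappa)$.

**Lemma 2.1** *Suppose that*

$$\mathbf T(\mathbf i)=\sum_{b,u}H_1(i_1;b,u)\cdots H_D(i_D;b,u),\tag{2.2}$$

*where $H_\kappa$ is a $p_{\kappa-1}\times p_\kappa$ matrix, $p_0=p_D=1$, and $H_\kappa$ depends on $(b,u)$ only through $(y_{\kappa-1},y_\kappa)$. Then $\mathbf T$ is a limit of chains with*

$$r_\kappa=|Y_\kappa|\,p_\kappa\qquad(1\le\kappa\le D).$$

*For $\kappa\ge2$, the core in position $\kappa$ has at most $q|E_\kappa|p_{\kappa-1}p_\kappa$ nonzero entries.*

*Proof.* Put $w_\kappa(a)=\frac12\big(g_\kappa a(a+1)-a\big)$ and $\phi_{\kappa,u}(a)=w_\kappa(a)-ua$. Then

$$\phi_{\kappa,u}(a+1)-\phi_{\kappa,u}(a)=g_\kappa(a+1)-u-\tfrac12 .$$

For integer $a$, this is negative if $a<\pi_\kappa(u)$ and positive otherwise. So $\pi_\kappa(u)$ is the unique minimiser of $\phi_{\kappa,u}$ on $\mathbb Z$.

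The function $\Delta(u)=\sum_\kappa\tau_\kappa\pi_\kappa(u)$ is strictly increasing, since $g_1=1$ and $\tau_1>0$. Call $(z_0,\dots,z_D)$ a *closed path* if $(z_{\kappa-1},z_\kappa)\in E_\kappa$ for all $\kappa$, and $z_0-z_D=\Delta(u)$ for some $0\le u<A$. This $u$ is unique.

For a pair in $E_\kappa$ we have $z_{\kappa-1}-z_\kappa=\tau_\kappa a_\kappa$ with an integer $a_\kappa$. If $\tau_\kappa=0$, we take $a_\kappa=0$. On a closed path $\sum\tau_\kappa a_\kappa=\sum\tau_\kappa\pi_\kappa(u)$. Therefore

$$\mathcal E:=\sum_\kappa\tau_\kappa\big[w_\kappa(a_\kappa)-w_\kappa(\pi_\kappa(u))\big]=\sum_\kappa\tau_\kappa\big[\phi_{\kappa,u}(a_\kappa)-\phi_{\kappa,u}(\pi_\kappa(u))\big]\ge0 .$$

Equality holds exactly when $z_\kappa=y_\kappa(z_D,u)$ for all $\kappa$. Thus the closed paths with $\mathcal E=0$ correspond bijectively to the pairs $(b,u)$.

For $\lambda>0$, let $\widetilde U_\kappa(i)$ be a block matrix with block rows $Y_{\kappa-1}$ and block columns $Y_\kappa$. Its block at a pair in $E_\kappa$ is $\lambda^{\tau_\kappa w_\kappa(a_\kappa)}$ times the matrix $H_\kappa(i;\cdot)$ belonging to that pair. Its other blocks vanish. Define a matrix $Z$ indexed by $Y_D\times Y_0$ through

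$$Z(z_D,z_0)=\lambda^{-\sum_\kappa\tau_\kappa w_\kappa(\pi_\kappa(u))}\quad\text{if } z_0-z_D=\Delta(u),$$

with all other entries zero.

Take $U_1=Z\widetilde U_1$ and $U_\kappa=\widetilde U_\kappa$ for $\kappa\ge2$. The trace of their product is the sum of $\lambda^{\mathcal E}H_1\cdots H_D$ over the finitely many closed paths. As $\lambda\to0$, it tends to (2.2). ∎

The case of straight lines, $g_\kappa=1$, will be used several times.

**Corollary 2.2** *Let $\mathbf T$ be a sum of $M$ trains with bond dimensions $p_\kappa$. Suppose that their cores coincide outside a set of "active" positions, which includes position $1$. Let $\theta_0\ge\dots\ge\theta_D=0$ be fractions $\theta_\kappa=\alpha_\kappa/\beta_\kappa$, with $\theta_{\kappa-1}>\theta_\kappa$ at every active $\kappa$.*

*(A) If $m,A$ are positive integers with $mA\ge M$, then $\mathbf T$ is a limit of chains with*

$$r_\kappa\le\big(\beta_\kappa m+\alpha_\kappa(A-1)\big)p_\kappa\qquad(1\le\kappa\le D).$$

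*(B) If $\Theta\ge\max(1,\theta_1)$, one can achieve $r_\kappa\le3\sqrt{\Theta M}\,\beta_\kappa p_\kappa$.*

*Proof.* Add trains with vanishing first core until there are $mA$ terms, and label the terms by $(b,u)$. Take $g_\kappa=1$ and $\tau_\kappa=\theta_{\kappa-1}-\theta_\kappa$, so that $y_\kappa=b+\theta_\kappa u$. At an active position the pair $(y_{\kappa-1},y_\kappa)$ determines $(b,u)$, so Lemma 2.1 applies. The number $\beta_\kappa y_\kappa$ is an integer between $0$ and $\beta_\kappa(m-1)+\alpha_\kappa(A-1)$. This proves (A). For (B), take $m=\lceil\sqrt{\Theta M}\rceil$ and $A=\lceil\sqrt{M/\Theta}\rceil$. ∎

For every integer $K\ge1$ there are fractions

$$1>\eta_1>\dots>\eta_K=0\quad\text{with denominators at most }4\sqrt K.\tag{2.3}$$

Indeed, $\{1,\dots,Q\}^2$ contains at least $Q^2(1-\sum_{n\ge2}n^{-2})>Q^2/3$ coprime pairs. So $[0,1)$ contains at least $Q^2/6$ fractions with denominator at most $Q$, and we may take $Q=\lceil3\sqrt K\rceil$. Lattice lines with such slopes are classical in incidence geometry. Their use for building unique shortest paths appears in [4].

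**Remark 2.3** Make all positions active and use (2.3) with $K=D$ and $\theta_0=1$. Then every tensor of canonical rank $M$ is a limit of chains of rank at most $12\sqrt{MD}$. This applies to the approximations in [9, Lemma 2.12 (A), (B)] without any analyticity assumption, but it is useful only when $M\gg D$.

### 2.3 Reduction to the addition of integers

We use two classical results of Bernstein; see [14, Chapter 8]. Consider the ellipse with foci $0,1$ and parameter $\varrho>1$.

- A function holomorphic and bounded by $1$ inside this ellipse is approximated on $[0,1]$ by a polynomial of degree $\Lambda$ with error at most $2\varrho^{-\Lambda}/(\varrho-1)$.
- On the ellipse, a polynomial of degree $\Lambda$ is bounded by $\varrho^\Lambda$ times its maximum modulus on $[0,1]$.

For $f\in\mathcal A(\Omega)$ we can therefore choose an integer $\Lambda$ with $\ell\le\Lambda\le C\ell$ and a polynomial $P(z)=\sum_{J\le\Lambda}c_Jz^J$ with $|f-P|\le\varepsilon/4$ on $[0,1]$. The unit disc lies inside the ellipse with parameter $7$, so Cauchy's estimate gives $|c_J|\le B:=2\cdot7^\Lambda$. Put

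$$\Phi(J)=c_J\,J!\,\Lambda^{-J}\quad(J\le\Lambda),\qquad\Phi(J)=0\quad(J>\Lambda),\qquad W=32\Lambda .$$

Then $|\Phi|\le B$.

For $\mathbf j\in\mathbb N_0^D$ write $|\mathbf j|=\sum j_\kappa$. Call $\mathbf j$ *relevant* if $\sum_\kappa k(\kappa)j_\kappa\le W$. Finally, put $\xi_\kappa=\Lambda\, i_\kappa\,q^{-k(\kappa)}/d$.

**Lemma 2.4** *Let $\Psi:\mathbb N_0^D\to\mathbb C$ satisfy $|\Psi|\le B$, and let $\Psi(\mathbf j)=\Phi(|\mathbf j|)$ for all relevant $\mathbf j$. Then*

$$\mathbf T_\Psi(\mathbf i)=\sum_{\mathbf j}\Psi(\mathbf j)\prod_{\kappa=1}^D\frac{\xi_\kappa^{j_\kappa}}{j_\kappa!}$$

*is an $\varepsilon/2$-approximation of $\mathbf F$.*

*Proof.* With $\Phi(|\mathbf j|)$ in place of $\Psi(\mathbf j)$, the sum equals $P(\frac1d\sum x_\nu)$ by the multinomial theorem. Since $0\le\xi_\kappa\le\Lambda2^{1-k(\kappa)}/d$, we have

$$\sum_{\mathbf j\text{ not relevant}}\ \prod_\kappa\frac{\xi_\kappa^{j_\kappa}}{j_\kappa!}\le2^{-W/2}\exp\Big(\sum_\kappa2^{k(\kappa)/2}\xi_\kappa\Big)\le2^{-16\Lambda}e^{5\Lambda}.$$

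As $7e^5<2^{11}$, the replacement changes the sum by at most $2B\,2^{-16\Lambda}e^{5\Lambda}\le4\cdot2^{-5\Lambda}\le\varepsilon/4$. ∎

Suppose that $\Psi(\mathbf j)$ is a finite sum of matrix products $h_1(j_1)\cdots h_D(j_D)$ with bounded factors. Then $\mathbf T_\Psi$ is the corresponding sum of trains with cores

$$H_\kappa(i_\kappa)=\sum_{j\ge0}h_\kappa(j)\,\xi_\kappa^j/j!\,.\tag{2.4}$$

This operation preserves the bond dimensions and introduces no new dependence on the summation index. It is therefore enough to check the hypotheses of Lemma 2.1 or Corollary 2.2 for $\Psi$.

Write $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$. The simplest choice is $\Psi(\mathbf j)=\psi_0(|\mathbf j|)$, where $\psi_0$ has period $W+1$ and agrees with $\Phi$ on $\{0,\dots,W\}$. Its discrete Fourier expansion is

$$\psi_0(J)=\sum_{v=0}^{W}\widehat\psi_0(v)\,\mathrm e\Big(\frac{vJ}{W+1}\Big),\qquad|\widehat\psi_0(v)|\le B.\tag{2.5}$$

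On $[0,1]$, the series $\sum_J\psi_0(J)(\Lambda z)^J/J!$ differs from $P(z)$ by at most $B2^{-W}e^{2\Lambda}\le\varepsilon/4$. Hence

$$\Big|f(z)-\sum_{v=0}^W\widehat\psi_0(v)e^{\omega_vz}\Big|\le\frac\varepsilon2\quad(0\le z\le1),\qquad\omega_v=\Lambda\,\mathrm e\Big(\frac v{W+1}\Big).\tag{2.6}$$

This recovers the canonical rank $O(\ell)$ of [9]. We now look for a better $\Psi$.

### 2.4 Recovering a sum from a hierarchy of residues

In the order by levels we have $\kappa\le d\,k(\kappa)$. Every relevant $\mathbf j$ then satisfies

$$\sum_\kappa\kappa j_\kappa\le V:=dW.\tag{2.7}$$

For real $K\ge1$, define the rounded sum

$$S_K(\mathbf j)=\sum_{\kappa\le K}\big\lfloor j_\kappa K^2/V\big\rfloor .$$

Condition (2.7) implies

$$0\le|\mathbf j|-\frac V{K^2}S_K(\mathbf j)\le\frac{2V}K.\tag{2.8}$$

Indeed, each of at most $K$ roundings loses at most $V/K^2$, and $\sum_{\kappa>K}j_\kappa\le V/K$.

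Given real numbers $K_1\ge\dots\ge K_s\ge K_{s+1}=1$, put

$$m_0=\lfloor2V/K_1\rfloor+1,\qquad m_t=\lfloor4K_t^2/K_{t+1}\rfloor+1\quad(1\le t\le s).$$

**Lemma 2.5** *Under (2.7), the number $|\mathbf j|$ is determined by the residues*

$$|\mathbf j|\bmod m_0,\qquad S_{K_t}(\mathbf j)\bmod m_t\quad(1\le t\le s).\tag{2.9}$$

*Proof.* Let $\mathbf j,\mathbf j'$ satisfy (2.7) and have the same residues. Put $\delta=\big||\mathbf j|-|\mathbf j'|\big|$. Clearly $\delta\le2V/K_{s+1}$.

Suppose that $\delta\le2V/K_{t+1}$ for some $1\le t\le s$. By (2.8),

$$|S_{K_t}(\mathbf j)-S_{K_t}(\mathbf j')|\le\frac{K_t^2}V\Big(\delta+\frac{2V}{K_t}\Big)\le\frac{4K_t^2}{K_{t+1}}<m_t .$$

So the two rounded sums are equal, and (2.8) gives $\delta\le2V/K_t$. By descending induction, $\delta\le2V/K_1<m_0$. Hence $\delta=0$. ∎

The hierarchy will contribute the amount

$$\Sigma(K_1,\dots,K_s)=\sum_{t=1}^sK_t\,m_1\cdots m_t$$

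to the rank. Let $\sigma=(3+\sqrt5)/2$. Then $\sigma+1/\sigma=3$ and $\gamma=\sigma/(1+\sigma)$.

**Lemma 2.6** *For every real $K\ge1$ there is a sequence as above with $K_1=K$ and $\Sigma\le100K^\sigma$.*

*Proof.* Note that $m_t\le5K_t^2/K_{t+1}$ and $100^{1/\sigma}\le10$. If $K\le100$, take $s=1$. Then $\Sigma\le5K^3=5K^{1/\sigma}K^\sigma\le50K^\sigma$.

If $K>100$, put $K_2=(K/100)^{1/\sigma}$, so that $1<K_2<K/100$. By induction on $\lceil K\rceil$, continue the sequence with $\Sigma(K_2,\dots,K_s)\le100K_2^\sigma=K$. Then

$$\Sigma=m_1\big(K+\Sigma(K_2,\dots,K_s)\big)\le\frac{10K^3}{K_2}=10\cdot100^{1/\sigma}K^{\sigma}\le100K^\sigma .\qquad∎$$

### 2.5 Chain approximation of functions of a sum

**Theorem 2.7** *Let $f\in\mathcal A(\Omega)$, $d,L\ge1$, $0<\varepsilon\le1/16$ and $\gamma=(5+\sqrt5)/10$. The following hold with $C=C(\Omega,q)$.*

*(A) In the order by levels, $\mathbf F$ has an $\varepsilon$-approximation by a chain of rank at most*

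$$C(d\ell)^\gamma .$$

*Its cores have at most $C\big((d\ell)^{2\gamma}+(d\ell)^\gamma dL\big)$ nonzero entries.*

*(B) In the order by levels, $\mathbf F$ has an $\varepsilon$-approximation by a chain of full size at most*

$$C\big((d\ell)^{15/8}+(d\ell)^{3/8}dL\big).$$

*(C) In the order by variables, $\mathbf F$ has an $\varepsilon$-approximation by a chain of rank at most $C\sqrt d\,\ell^{5/6}$.*

*Proof.* In each case we construct $\Psi$ as in Lemma 2.4 and show that $\mathbf T_\Psi$ is a limit of chains of the stated kind. A chain within $\varepsilon/2$ of the limit then proves the claim.

**(A)** Take the sequence of Lemma 2.6 with $K_1=V^{1-\gamma}$. Since $\sigma(1-\gamma)=\gamma$,

$$m_0\le3V^\gamma,\qquad\Sigma\le100V^\gamma .$$

Define $\psi$ on $\mathbb Z_{m_0}\times\dots\times\mathbb Z_{m_s}$ as follows. At the residue vector (2.9) of a relevant $\mathbf j$, its value is $\Phi(|\mathbf j|)$. Elsewhere it is zero. This is consistent by Lemma 2.5.

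For arbitrary $\mathbf j$, let $\Psi(\mathbf j)$ be the value of $\psi$ at the residue vector of $\mathbf j$. Then $\Psi$ satisfies the hypotheses of Lemma 2.4. Fourier expansion of $\psi$ gives

$$\Psi(\mathbf j)=\sum_{b,u_1,\dots,u_s}\widehat\psi(b,u_1,\dots,u_s)\prod_{\kappa=1}^D\mathrm e\Big(\frac{bj_\kappa}{m_0}+\sum_{t\le s:\ \kappa\le K_t}\frac{u_t\lfloor j_\kappa K_t^2/V\rfloor}{m_t}\Big),\tag{2.10}$$

where $0\le b<m_0$ and $0\le u_t<m_t$. We include $\widehat\psi$ in the first factor.

For $\kappa\le K_1$, let $t(\kappa)$ be the largest $t\le s$ with $\kappa\le K_t$. This function is nonincreasing, and $t(1)=s$. The factor in position $\kappa\le K_1$ depends only on $(b,u_1,\dots,u_{t(\kappa)})$. For $\kappa>K_1$ it depends only on $b$.

In (2.1), take $m=m_0$, $A=m_1\cdots m_s$, and the mixed radix number

$$u=\sum_{t=1}^su_t\,m_{t+1}\cdots m_s .$$

For $\kappa\le K_1$, set $\tau_\kappa=1$ and $g_\kappa=m_{t(\kappa)+1}\cdots m_s$. In particular $g_1=1$. For $\kappa>K_1$, set $\tau_\kappa=0$ and $g_\kappa=1$.

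We check the hypothesis of Lemma 2.1, with all $p_\kappa=1$.

- If $\kappa>K_1$, then $y_{\kappa-1}=y_\kappa=b$.
- If $\kappa\le K_1$, then $y_{\kappa-1}-y_\kappa=\pi_\kappa(u)$ encodes $(u_1,\dots,u_{t(\kappa)})$. These digits determine $\tau_\mu\pi_\mu(u)$ for all $\mu>\kappa$. Subtracting those terms from $y_\kappa$ gives $b$.

So the pair $(y_{\kappa-1},y_\kappa)$ always determines the factor in position $\kappa$.

At most $K_t$ positions have $t(\kappa)=t$, whence $\sum_{\kappa\le K_1}m_1\cdots m_{t(\kappa)}\le\Sigma$. All $y_\kappa$ are therefore integers in $[0,m_0+\Sigma)$, and the rank is at most

$$r=m_0+\Sigma\le103V^\gamma .$$

Moreover, $|E_\kappa|\le m_0m_1\cdots m_{t(\kappa)}$ for $\kappa\le K_1$, and $|E_\kappa|=m_0$ otherwise. Counting the first core in full, we obtain at most $q(r^2+m_0\Sigma+m_0D)$ nonzero entries. This proves (A).

**Counters.** For the other two parts we use the standard train for a function of a sum. Let $\chi:\mathbb N_0\to\mathbb N_0$, and let $\rho$ be a bounded function on $\mathbb N_0$. On a block of positions $\kappa_1,\dots,\kappa_2$, the expression $\rho\big(\sum_\kappa\chi(j_\kappa)\big)$ is a train whose inner bond $\kappa$ carries the partial sum $\sum_{\kappa<\mu\le\kappa_2}\chi(j_\mu)$.

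Explicitly, the first core has entries $\rho(\chi(j)+c')$. The other cores have entry $1$ at $(c,c')$ if $c=c'+\chi(j)$, and $0$ otherwise. In the last core $c'=0$. Only the first core depends on $\rho$.

We may restrict the index on an inner bond to values at most $c_\kappa$, so that $p_\kappa\le c_\kappa+1$. The value of the train is unchanged when all partial sums respect these bounds, and is zero otherwise.

**(B)** Put $K=V^{1/8}$, $K'=\lceil V^{1/2}\rceil$ and $M=\lfloor2V/K\rfloor+1\le3V^{7/8}$. By (P2) we may assume $D>K'$. If $D$ has to be increased, it remains at most $K'+d$, which does not affect the asserted bound.

By (2.8), the pair $(S_K(\mathbf j),\,|\mathbf j|\bmod M)$ determines $|\mathbf j|$ for relevant $\mathbf j$. Define $\psi$ to be $\Phi(|\mathbf j|)$ on such pairs and zero elsewhere. Fourier expansion in the second argument gives

$$\psi\big(S_K(\mathbf j),|\mathbf j|\bmod M\big)=\sum_{v=0}^{M-1}\widehat\psi\big(S_K(\mathbf j),v\big)\Big[\prod_{\kappa<K'}\mathrm e\Big(\frac{vj_\kappa}M\Big)\Big]\,\mathrm e\Big(\frac vM\sum_{\kappa\ge K'}j_\kappa\Big).$$

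Represent the first factor by a counter on $1,\dots,\lfloor K\rfloor$, with $c_\kappa=K^2/\kappa$. Represent the last factor by a counter on the disjoint block $K',\dots,D$, with $c_\kappa=V/\kappa$. By (2.7), relevant indices respect these bounds. The bounds do not depend on $v$, so each value of the resulting sum $\Psi$ is either a value of $\psi$ or zero. Thus Lemma 2.4 applies.

The active positions are $1,\dots,K'$, and

$$\sum_{\kappa<K'}p_\kappa^2\le C(K^4+K')\le CV^{1/2},\qquad\sum_{\kappa\ge K'}p_\kappa^2\le C(V^{3/2}+D).$$

Apply Corollary 2.2 (A) with

$$m=\lceil V^{3/16}\rceil,\qquad A=\lceil3V^{11/16}\rceil,\qquad\theta_\kappa=\begin{cases}1/(\kappa+1),&\kappa<K',\\0,&\kappa\ge K'.\end{cases}$$

It gives $r_\kappa\le CV^{11/16}p_\kappa$ for $1\le\kappa<K'$, and $r_\kappa\le CV^{3/16}p_\kappa$ for $\kappa\ge K'$. Consequently $\sum r_\kappa^2\le C(V^{15/8}+V^{3/8}D)$.

**(C)** Put $K=\lceil W^{2/3}\rceil$ and assume $L>K$, by (P2). Start from the $M=W+1$ terms of (2.5), with $J=|\mathbf j|$. Each term is a product over the positions.

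In each variable, represent the factor belonging to the levels $K,\dots,L$ by a counter with $\chi(j)=j$ and bound $W/K$. Relevant indices respect this bound, so Lemma 2.4 applies as in (B). Only the digits of level at most $K$ are active.

Take the fractions (2.3). Set $\theta_0=d$, and assign the value

$$\theta=d-\nu+\eta_{\min(k,K)}$$

to the bond following the digit $i_{\nu,k}$. These values decrease strictly at every active position and end at $0$.

For $k<K$, the bond has $p_\kappa=1$ and $\beta_\kappa\le4\sqrt K$. For $k\ge K$, it has $\beta_\kappa=1$ and $p_\kappa\le W/K+1$. In both cases $\beta_\kappa p_\kappa\le CW^{1/3}$. Corollary 2.2 (B) with $\Theta=d$ gives $r_\kappa\le C\sqrt d\,W^{5/6}$. ∎

For fixed $d$, part (A) says that the error decays at least like $\exp(-cr^{1/\gamma})$ in the rank $r$, where $1/\gamma=1.3819\ldots$.

### 2.6 Radial functions on uniform grids

We now treat the setting of [9, Lemma 2.12 (C)] for $f\in\mathcal A(\Omega)$. As in the QTT-Tucker format [5], we expand all univariate factors in a common basis. Then only one core per variable depends on the exponent.

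**Theorem 2.8** *Let $f\in\mathcal A(\Omega)$, $d,L\ge1$ and $0<\varepsilon\le1/16$. In the order by variables, $\mathbf G$ has an $\varepsilon$-approximation by a chain of rank at most*

$$C\sqrt d\;\frac{\ell^{3/2}}{\log\ell},$$

*and one by a train of rank at most $C\ell^2/\log\ell$, where $C=C(\Omega,q)$.*

*Proof.* Put $k=\lceil\frac12\log_q\ell\rceil$ and assume $L>k$, by (P2). Write $x_\nu=x_\nu'+x_\nu''$, where $x_\nu'$ contains the levels up to $k$. Then $0\le x_\nu''\le\ell^{-1/2}$.

By (2.6), $\mathbf G$ is within $\varepsilon/2$ of $\sum_v\widehat\psi_0(v)\prod_\nu\exp(\omega_vx_\nu^2/d)$. Expand

$$\exp\big(\omega_v(x'+z)^2/d\big)=\sum_{j\ge0}a_j(v,x')z^j,\qquad\sum_j|a_j(v,x')|\le e^{4\Lambda/d}.$$

Truncate each of the $d$ series to $j<p$. Every term dropped from their product has total degree at least $p$ in the $x_\nu''$. The resulting error is thus at most

$$(W+1)B\,e^{4\Lambda}\,\ell^{-p/2}.$$

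This is at most $\varepsilon/4$ for a suitable $p\le C\ell/\log\ell$.

Each truncated factor is a train of the following form.

- The cores of levels below $k$ record their digits in the bond index.
- The cores of levels above $k$ generate the column $(1,x'',\dots,(x'')^{p-1})^T$ by the binomial theorem, as in [12].
- The core of level $k$ consists of the numbers $a_j(v,x')$.

All bond dimensions are at most $\max(q^k,p)\le C\ell/\log\ell$. Concatenate these trains over $\nu$, and include $\widehat\psi_0(v)$ in the first core. Adding the $W+1$ trains in the usual way proves the bound for trains.

For the chain, the active positions are position $1$ and the $d$ digits of level $k$. Let $\theta_\kappa$ be the number of active positions greater than $\kappa$. Then $\beta_\kappa=1$ and $\theta_1\le d$. Corollary 2.2 (B) provides a chain of the stated rank within a further $\varepsilon/4$. ∎

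## 3 Lower bounds in quantics formats

### 3.1 From grid values to Taylor coefficients

Let $n=2^k$ be the largest power of two with $(2q^{42})^n\le\varepsilon^{-1}$. We assume that $\varepsilon$ is so small that $n\ge64$. Then $n\asymp\ell$ and $k\le\log_2\ell$. Put $H=2^{n/5}$, and consider the $n$ nodes

$$\mathcal N=\Big\{\sum_{j=1}^k\beta_jq^{-2j}:\ \beta_j\in\{0,1\}\Big\}.$$

**Lemma 3.1** *Let $g(\mathbf z,\mathbf z')$ be a function of at most six variables in total, holomorphic near the closed polydisc of radius $5$ and bounded by $1$ on it. Suppose that the matrix of its values, with all coordinates in $\mathcal N$, rows indexed by $\mathbf z$ and columns by $\mathbf z'$, has an $\varepsilon$-approximation of rank at most $\rho$.*

*Let $Z\ne0$ be a matrix of Taylor coefficients of $g$ at $0$, with rows indexed by monomials in $\mathbf z$ and columns by monomials in $\mathbf z'$. Suppose that $Z$ has at most $H$ rows and at most $H$ columns, and that its entries are rational with a common denominator $Q\le H$. Then $\rho>\frac12\operatorname{rank}Z$.*

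*Proof.* Let $I$ denote univariate polynomial interpolation on $\mathcal N$. For a given node, exactly $2^{k-j}$ other nodes first differ from it in $\beta_j$. They are at distance at least $q^{-2j-1}$ from it. So the product of its distances to all other nodes is at least $q^{-5n}$. On the unit disc, the moduli of the Lagrange polynomials therefore sum to at most $n2^{n-1}q^{5n}\le q^{7n}$.

If $\varphi$ is holomorphic near $|z|\le5$ and bounded by $1$ there, Hermite's remainder formula gives

$$|\varphi-I\varphi|\le\tfrac54(2/4)^n\le2^{1-n},\qquad|I\varphi|\le2\qquad(|z|\le1).$$

Use the identity $1-I_1\cdots I_e=\sum_{j\le e}I_1\cdots I_{j-1}(1-I_j)$, where $I_j$ acts on the $j$-th variable and $e\le6$. It shows that the tensor product interpolant of $g$ is within $2^{7-n}$ of $g$ on the unit polydisc.

Now interpolate the approximating matrix instead. This changes the interpolant by at most $q^{42n}\varepsilon\le2^{-n}$. The result is a sum of at most $\rho$ products of a polynomial in $\mathbf z$ and a polynomial in $\mathbf z'$. By Cauchy's estimate, $Z$ is entrywise within $2^{8-n}$ of a matrix of rank at most $\rho$.

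Let $s_1\ge s_2\ge\dots$ be the singular values of the integer matrix $QZ$. Since the entries of $Z$ have modulus at most $1$, we obtain

$$s_1\le H^2,\qquad s_{\rho+1}\le H^22^{8-n}.$$

Put $\rho_Z=\operatorname{rank}Z$. The number $(s_1\cdots s_{\rho_Z})^2$ is the sum of the squared minors of $QZ$ of order $\rho_Z$, so it is at least $1$. If $\rho\le\rho_Z/2$, it follows that

$$1\le s_1^{\rho}\,s_{\rho+1}^{\rho_Z-\rho}\le\big(H^42^{8-n}\big)^{\rho_Z-\rho}<1,$$

a contradiction. ∎

### 3.2 Separation of the three formats

Fix an integer $R\ge101$ with $R\ge1+\sup_{z\in\Omega}|z|$. Then

$$f_*(z)=\frac1{R-z}$$

belongs to $\mathcal A(\Omega)$.

**Theorem 3.2** *There are $c,\varepsilon_0>0$, depending only on $\Omega$, $R$, $q$ and $d$, such that the following hold for $f=f_*$, $\varepsilon\le\varepsilon_0$ and $L\ge6\log_2\ell$.*

*(A) Every $\varepsilon$-approximation of $\mathbf F$ has canonical rank at least $c\ell$.*

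*(B) In either order, every train that $\varepsilon$-approximates $\mathbf F$ has rank at least $c\ell/\log\ell$ and full size at least $c\ell^2/\log\ell$. Every such chain has rank at least $c(\ell/\log\ell)^{1/2}$.*

*(C) Let $d\ge4$ and use the order by variables. Every chain that $\varepsilon$-approximates $\mathbf G$ has rank at least $c\ell^{3/2}/\log\ell$. Every such train has rank at least $c\ell^2/\log\ell$.*

*Proof.* **(A), (B)** Let $s=1$ or $2k\le s\le4k$. Restrict $\mathbf F$ to the points

$$x_1=z+q^{-s}z',\qquad x_2=\dots=x_d=0,\qquad z,z'\in\mathcal N .$$

The two summands of $x_1$ occupy disjoint sets of levels, all at most $6k\le L$. The restricted function is $g(z,z')=d/(dR-z-q^{-s}z')$. Its Taylor coefficient at $z^a(z')^{a'}$ is

$$d\binom{a+a'}a\,q^{-sa'}(dR)^{-a-a'-1}.$$

Let $Z$ be the matrix of these coefficients for $0\le a,a'<t$. It is a diagonally scaled Pascal matrix, so it has rank $t$. A common denominator is $q^{st}(dR)^{2t}$.

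Take $t=\lfloor c_1\ell/s\rfloor$, with $c_1>0$ small and independent of $s$. Then this denominator, and hence also $t$, is at most $H$. For small $\varepsilon$, Lemma 3.1 shows that every $\varepsilon$-approximation of the restricted matrix has rank at least $c_2\ell/s$.

The canonical rank bounds the rank of every unfolding. So $s=1$ proves (A).

For $2k\le s\le4k$, the digits of $z$ precede $i_{1,s+1}$ and those of $z'$ follow it, in both orders. By (P1), both bonds adjacent to this digit satisfy

$$r_0r_\kappa\ge c_2\ell/s .$$

Taking $s=2k$ gives the two rank bounds in (B). For a train $r_0=1$, and its full size is at least

$$\sum_{s=2k}^{4k}(c_2\ell/s)^2\ge c\,\ell^2/\log\ell .$$

**(C)** Put $h=q^{-2k}$. Restrict $\mathbf G$ to the points

$$x_1=z_1'+hz_1,\qquad x_2=z_2,\qquad x_3=z_3+hz_3',\qquad x_4=z_2',$$

with all six variables in $\mathcal N$ and all other coordinates zero. The digits of $\mathbf z=(z_1,z_2,z_3)$ lie in the arc from $i_{1,2k+1}$ to $i_{3,2k}$. The digits of $\mathbf z'$ lie outside it. By (P1), a chain of rank $r$ gives an approximation of the restricted matrix of rank at most $r^2$.

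Set

$$y=z_2^2+h^2z_1^2+z_3^2,\qquad y'=(z_2')^2+(z_1')^2+h^2(z_3')^2 .$$

Then $\sum x_\nu^2=y+y'+2h(z_1z_1'+z_3z_3')$, and the restricted function has the expansion

$$g=d\sum_{a,a',j,j'\ge0}\frac{(a+a'+j+j')!}{a!\,a'!\,j!\,j'!}\,\frac{(2h)^{j+j'}}{(dR)^{a+a'+j+j'+1}}\;y^az_1^jz_3^{j'}\cdot(y')^{a'}(z_1')^j(z_3')^{j'}\tag{3.1}$$

near $0$. Since $R\ge101$, the function $g$ is holomorphic near the closed polydisc of radius $5$ and bounded by $1$ on it.

Let $1\le p\le t$ be integers. Let $Z$ be the matrix of Taylor coefficients of $g$ with rows indexed by

$$z_1^jz_2^{2a}z_3^{j'},\qquad j,j'<p,\quad a<2t,$$

and columns indexed by the same monomials in $\mathbf z'$. We claim that $\operatorname{rank}Z\ge tp^2$.

A power series in $(z_1,z_2^2,z_3)$ is re-expanded in $(z_1,y,z_3)$ by substituting $z_2^2=y-h^2z_1^2-z_3^2$. The new coefficient of $y^az_1^jz_3^{j'}$ is a linear combination of the old coefficients of $z_1^{j_0}z_2^{2a_0}z_3^{j_0'}$ with

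$$j_0\le j,\qquad j_0'\le j',\qquad a_0\le a+(j+j')/2 .$$

For $a<t$ and $j,j'<p$, all these monomials index rows of $Z$. The same holds for the columns. Hence the $tp^2\times tp^2$ coefficient matrix of $g$ in the new variables has the form $XZX'$.

By (3.1), that matrix is block diagonal, with one block for each pair $(j,j')$. Up to nonsingular diagonal factors, the block is

$$\big[(a+a'+j+j')!\big]_{0\le a,a'<t}.$$

This is the Gram matrix of $1,x,\dots,x^{t-1}$ for the weight $x^{j+j'}e^{-x}$ on $(0,\infty)$. It is nonsingular, which proves the claim.

The parameter $h$ enters $g$ only through $hz_1$ and $hz_3'$. The entries of $Z$ belong to monomials of total degree at most $12t$. So $q^{4kp}(dR)^{7t}$ is a common denominator, and it exceeds the number $2tp^2$ of rows.

Take $t=\lfloor c_3\ell\rfloor$ and $p=\lfloor t/k\rfloor$. For small $c_3>0$ the denominator is at most $H$, and for small $\varepsilon$ we have $p\ge1$. Lemma 3.1 gives

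$$r^2>tp^2/2\ge c_4\,\ell^3/\log^2\ell .$$

For a train, put $z_1=z_1'=0$. The single bond after $i_{3,2k}$ then separates the row variables from the column variables. The same argument, with $j=0$ throughout, gives $r>tp/2\ge c\,\ell^2/\log\ell$. ∎

## 4 Conclusions

For fixed $d$ and $f\in\mathcal A(\Omega)$, the rank $O(\ell)$ in Khoromskij's theorem is optimal in the canonical format, and trains save at most a factor $\log\ell$ in the worst case. Closed chains save a power of $\ell$. In the order by levels, they also reduce the full size from $\ell^2$ to $O(\ell^{15/8})$ when $\log N\asymp\ell$. For radial functions with fixed $d\ge4$, in the order by variables and with $L\ge6\log_2\ell$, Theorems 2.8 and 3.2 determine the worst-case chain and train ranks up to constants.

The results have three limitations.

- For $\mathbf F$ in the order by levels, the optimal exponent of the chain rank lies between $1/2$ and $\gamma$. We have not determined it, and we claim no optimality for the parameter counts.
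- The constants depend on $\Omega$, and the gain is asymptotic in $\varepsilon$ for fixed $d$. Singularities that approach the grid as $N$ grows are covered only by Remark 2.3.
- The cores contain large positive and negative powers of a small parameter, as is typical of degenerations in networks with loops (cf. [3, 10]). Our bounds count scalar entries. They assert nothing about numerical stability or rank truncation.

## References

[1] M. Ali and A. Nouy, *Approximation theory of tree tensor networks: tensorized univariate functions, Part II.* arXiv:2007.00128.

[2] C.-Y. Chang, F. Gesmundo and J. Zuiddam, *Border subrank of higher order tensors and algebras.* arXiv:2604.19872.

[3] M. Christandl, A. Lucia, P. Vrana and A.H. Werner, *Tensor network representations from the geometry of entangled states.* SciPost Phys. **9** (2020), 042.

[4] D. Coppersmith and M. Elkin, *Sparse sourcewise and pairwise distance preservers.* SIAM J. Discrete Math. **20** (2006), 463–501.

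[5] S.V. Dolgov and B.N. Khoromskij, *Two-level QTT-Tucker format for optimized tensor calculus.* SIAM J. Matrix Anal. Appl. **34** (2013), 593–623.

[6] S.V. Dolgov, B.N. Khoromskij and I.V. Oseledets, *Fast solution of parabolic problems in the tensor train/quantized tensor train format with initial application to the Fokker–Planck equation.* SIAM J. Sci. Comput. **34** (2012), A3016–A3038.

[7] L. Grasedyck, *Polynomial approximation in hierarchical Tucker format by vector tensorization.* Preprint 43, DFG/SPP1324, RWTH Aachen, 2010.

[8] V. Kazeev and C. Schwab, *Quantized tensor-structured finite elements for second-order elliptic PDEs in two dimensions.* Numer. Math. **138** (2018), 133–190.

[9] B.N. Khoromskij, *$O(d\log N)$-quantics approximation of N-d tensors in high-dimensional numerical modeling.* Preprint 55/2009, MPI MiS Leipzig, revised August 2010; Constr. Approx. **34** (2011), 257–280. Statement numbers refer to the preprint.

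[10] J.M. Landsberg, Y. Qi and K. Ye, *On the geometry of tensor network states.* Quantum Inf. Comput. **12** (2012), 346–354.

[11] M. Lindsey, *Multiscale interpolative construction of quantized tensor trains.* arXiv:2311.12554.

[12] I.V. Oseledets, *Constructive representation of functions in low-rank tensor formats.* Constr. Approx. **37** (2013), 1–18.

[13] V. Strassen, *Relative bilinear complexity and matrix multiplication.* J. Reine Angew. Math. **375/376** (1987), 406–443.

[14] L.N. Trefethen, *Approximation Theory and Approximation Practice.* SIAM, Philadelphia, 2013.

[15] P. Vrana and M. Christandl, *Entanglement distillation from Greenberger–Horne–Zeilinger shares.* Comm. Math. Phys. **352** (2017), 621–627.
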